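# Reusing anchors in geodesic covariance families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic covariance families are built by joining anchor matrices with geodesics along a binary tree, at the cost of one new anchor per parameter. We ask what happens when the same anchors are used again. For arbitrary $n\times n$ positive-definite anchors, let $D$ be the dimension of the smallest complete totally geodesic submanifold containing them. We show that a suitable tree with $D$ parameters gives a family of dimension $D$, and that a suitable tree with $2D$ parameters gives the entire submanifold. For generic anchors we compute the dimension of the family of every tree: once two evident kinds of redundancy are removed, a tree with $p$ parameters gives dimension $\min\{p,n(n+1)/2\}$. In particular, three generic anchors and $n(n+1)$ parameters represent every positive-definite matrix. Moreover, $j$ rounds of joining three generic matrices by geodesic segments produce a set of dimension exactly $\min\{2^j-1,n(n+1)/2\}$.

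## 1. Introduction

Musolas, Smith, and Marzouk [13] build covariance models from a few representative matrices, called anchors. Two anchors are joined by a geodesic of the natural metric on the positive-definite cone. A variable point of this geodesic is then joined to a third anchor, or to a variable point of another geodesic, and so on along a binary tree. Their $p$-parameter families use $p+1$ anchors. Anchors can be expensive: those in the aquifer example of [13] are computed from $10^6$ solutions of a differential equation each.

It is therefore natural to ask whether anything is gained by using an anchor twice. With affine combinations nothing is gained, since three anchors never produce more than a plane. On the curved cone, however, a geodesic from the family $A_1\to A_2\to A_3$ back to $A_1$ need not stay in that family. We determine how far such repetitions can reach and, for generic anchors, how many dimensions they add.

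Repeated geodesic steps with prescribed weights are a standard way to define or approximate a single matrix mean [3, 8]. Among constructions with free weights, Pennec's barycentric subspace of $m$ points has dimension $m-1$ at its regular points, as in flat space [14]. Convex hulls can be much larger. Geodesic triangles in tree spaces can have arbitrarily high dimension [10]. Lytchak and Petrunin [11] show that, for a generic Riemannian *metric*, a connected convex set either lies in a geodesic or has interior points. For our fixed metric, the structure theory of convex sets [6] implies that some finite tree fills an open piece of the totally geodesic span of the anchors, but it gives no bound on the size of that tree. We know of no earlier bound, and of no formula for the dimensions at intermediate stages.

The analogous problem in projective geometry asks for the dimensions of joins and secant varieties, where unexpected defects do occur [1, 2]. We borrow from that subject the idea of studying the vertices of a cone. From geometric control we borrow the device of gaining one dimension at a time and then retracing the path; see [9].

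Our contributions, with $N=n(n+1)/2$, are the following.

1. For arbitrary anchors whose span has dimension $D$, a suitable tree attains dimension $D$ with $D$ parameters, which is optimal. Another covers the span with $2D$ parameters (Theorem 3.2).
2. For anchors outside a proper analytic subset, every reduced tree with $p$ parameters gives a family of dimension $\min\{p,N\}$ (Theorem 4.1). Every tree can be reduced without changing its family.
3. For three generic anchors, we give an explicit family that equals the whole cone, and we find the dimension of each stage in the construction of their convex hull (Corollaries 5.1 and 5.2).

Section 2 collects definitions and the two external theorems on which the proofs depend. Section 3 treats arbitrary anchors, Section 4 generic anchors, and Section 5 the case of three anchors. Section 6 lists what remains open. Supporting proofs are in Appendix A.

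## 2. Tools for families with repeated anchors

### 2.1. The geodesic span of the anchors

Throughout, $n\ge2$, $N=n(n+1)/2$, and $r=N-n$. We write $\mathbf S(n)$ for the real symmetric matrices and $\mathbf S_+(n)$ for the positive-definite ones. The geodesics of the natural metric and their initial velocities are [5]
$$\varphi_{X\to Y}(t)=X(X^{-1}Y)^t,\qquad \log_X(Y)=X\log(X^{-1}Y).$$
Both are real analytic in all arguments and commute with congruences. The map $\log_X$ is a diffeomorphism onto $\mathbf S(n)$. We also have
$$\varphi_{X\to Y}(t)=\varphi_{Y\to X}(1-t),\qquad \varphi_{X^{-1}\to Y^{-1}}(t)=\varphi_{X\to Y}(t)^{-1}.$$

**Definition 2.1 (Geodesic span).** A subset of $\mathbf S_+(n)$ is *geodesically closed* if, together with $X$ and $Y$, it contains $\varphi_{X\to Y}(t)$ for all real $t$. The *span* $\mathcal M$ of anchors $A_1,\dots,A_m$ is the smallest topologically closed and geodesically closed set containing them.

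**Lemma 2.2 (The span is a manifold).** *The span is a submanifold, and $T_X\mathcal M=\log_X(\mathcal M)$ for every $X\in\mathcal M$.*

*Proof.* By congruence we may take $X=I$. The set $\log\mathcal M$ is closed and invariant under real scalars. If it contains $U$ and $V$, it contains $\frac2s\log\varphi_{e^{sU}\to e^{sV}}(\frac12)$, which tends to $U+V$ as $s\to0$. Hence it is a linear subspace. ∎

We put $D=\dim\mathcal M$. This number can be found by linear algebra: if $A_1=I$, then $\log\mathcal M$ is the smallest subspace that contains all $\log A_k$ and is closed under $[U,[V,W]]$ [12].

### 2.2. Definition of the tree families

A *tree* is a finite rooted tree in which every internal node $v$ has two children $v^-,v^+$ and every leaf has a label in $\{1,\dots,m\}$. Labels may repeat. We denote the root by $o$ and the number of internal nodes by $p$. An internal node is a *cherry* if both children are leaves, and an *upper node* otherwise. A *subtree* consists of a node and all its descendants.

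**Definition 2.3 (Tree family).** Give each internal node $v$ a real parameter $t_v$. Put $Z_w=A_k$ at a leaf $w$ with label $k$, and
$$Z_v=\varphi_{Z_{v^-}\to Z_{v^+}}(t_v)$$
at an internal node. The covariance function of the tree $T$ is $\Phi_T(t)=Z_o$, and its family is $\mathcal F_T=\Phi_T(\mathbb R^p)$. The *dimension* of $\mathcal F_T$ is the maximal rank of the Jacobian of $\Phi_T$.

By analyticity, the maximal rank is attained for almost every $t$. It equals the Hausdorff dimension of $\Phi_T(W)$ for any $W\subset\mathbb R^p$ with nonempty interior, by the constant rank theorem and [7, Theorem 3.4.3]. Setting the parameters along a path to $0$ or $1$ shows that $\mathcal F_T$ contains the family of each subtree.

We write $T\to k$ for the tree whose root joins $T$ to a new leaf labeled $k$. The unbalanced trees of [13] are the *words* $k_0\to k_1\to\dots\to k_p$, bracketed from the left.

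### 2.3. Reduced trees

Two kinds of repetition are plainly useless: working on a single geodesic with more than one parameter, and moving toward the same anchor twice in a row.

**Definition 2.4 (Reduced tree).** A tree is *reduced* if:

- **(R1)** at least two distinct labels occur below each cherry, and at least three below each upper node;
- **(R2)** no subtree has the form $(T'\to k)\to k$, up to exchanging children.

**Lemma 2.5 (Reduction).**

(a) *A tree that is not reduced has the same family as a reduced tree with fewer parameters.*

(b) *In a reduced tree, let $c$ be an internal node with sibling $c'$. Then there are leaves with three distinct labels, one in each of the subtrees at $c^-$, $c^+$, and $c'$.*

*Proof.* (a) A subtree with one label can be replaced by a leaf. A subtree with exactly two labels has its family inside the geodesic through those two anchors. It fills that geodesic, as one sees at a lowest node having both labels below it. So it can be replaced by a cherry. Finally, $(T'\to k)\to k$ has the same family as $T'\to k$. Each violation of (R1) or (R2) thus permits a replacement that lowers $p$.

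(b) The three subtrees together carry at least three labels. If two of them together carried only one, both would be leaves by (R1). For $c^-,c^+$ this contradicts (R1), and for $c^\pm,c'$ it contradicts (R2). Hall's marriage theorem now applies. ∎

### 2.4. Two theorems on the exponential function

**Theorem 2.6 (Wilkie [15]).** *A subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.*

The exponential and logarithm of symmetric matrices are definable, through orthogonal diagonalization. Hence so are $\varphi_{X\to Y}(t)$ and $\log_X(Y)$.

**Theorem 2.7 (Ax–Schanuel [4, Theorem 3]).** *Let $g_1,\dots,g_d$ be germs of analytic functions of $t_1,\dots,t_p$, no nontrivial rational linear combination of which is constant. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_d,e^{g_1},\dots,e^{g_d})\ \ge\ d+\operatorname{rank}(\partial g_i/\partial t_j),$$
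*where the rank is taken over the field of meromorphic germs.*

## 3. Reach of the construction, arbitrary anchors

A new step toward an anchor fails to raise the dimension when the family is already a cone with that anchor as vertex. We first show that vertices generate further vertices.

Let $S\subset\mathbf S_+(n)$ be a smooth embedded submanifold, possibly very small. Call $B\in\mathbf S_+(n)$ a *vertex* of $S$ if $\log_X(B)\in T_XS$ for all $X\in S$.

**Lemma 3.1 (Vertices of a submanifold).** *The set of vertices of $S$ is topologically closed and geodesically closed.*

*Proof.* Topological closedness follows from continuity. Let $A$ and $B$ be vertices. We first show that $\varphi_{B\to A}(2)$ is a vertex. By congruence we may take $A=I$, so that this point is $B^{-1}$.

Use the global chart $U=\log X$, and put $\Omega=\log S$. Let $R_B:\mathbf S(n)\to\mathbf S(n)$ be the analytic vector field $X\mapsto\log_X(B)$ written in this chart. Then $R_I(U)=-U$. Since inversion preserves geodesics,
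$$R_{B^{-1}}(U)=-R_B(-U).\tag{3.1}$$
The field $R_I$ is tangent to $\Omega$, so its local flow preserves $\Omega$. Thus, for $U\in\Omega$ and $s$ near $1$, we have $sU\in\Omega$ and $T_{sU}\Omega=T_U\Omega$. As $B$ is a vertex,
$$R_B(sU)\in T_U\Omega$$
for $s$ near $1$. By analyticity in $s$, this holds for every real $s$. Taking $s=-1$ and using (3.1) shows that $B^{-1}$ is a vertex.

Repeating this reflection shows that $\varphi_{A\to B}(j)$ is a vertex for every integer $j$. Fix $X\in S$ and a linear form $\nu$ vanishing on $T_XS$. The function
$$g(t)=\nu\bigl(\log_X\varphi_{A\to B}(t)\bigr)$$
is analytic, definable, and zero on $\mathbb Z$. By Theorem 2.6 it vanishes on an interval, and therefore everywhere. So every $\varphi_{A\to B}(t)$ is a vertex. ∎

**Theorem 3.2 (Filling the span).** *Let $A_1,\dots,A_m$ be any anchors, with span $\mathcal M$ of dimension $D\ge1$.*

(a) *Every tree family lies in $\mathcal M$. If $\dim\mathcal F_T<D$, then $\dim\mathcal F_{T\to k}=\dim\mathcal F_T+1$ for some label $k$.*

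(b) *Some word $k_0\to\dots\to k_D$ has a family of dimension $D$.*

(c) *For every such word, the family of the $2D$-parameter palindrome*
$$k_0\to\dots\to k_{D-1}\to k_D\to k_{D-1}\to\dots\to k_0$$
*is exactly $\mathcal M$. This remains true with $D-1$ of its parameters frozen at suitable values.*

*Proof.* (a) The inclusion holds because $\mathcal M$ is geodesically closed. Let $d=\dim\mathcal F_T$. Each $\mathcal F_{T\to k}$ has dimension $d$ or $d+1$. Suppose that all have dimension $d$.

By the constant rank theorem, $\Phi_T$ maps some open set $W$ submersively onto an embedded $d$-dimensional submanifold $S$. Let $t\in W$ and $X=\Phi_T(t)$. The Jacobian of $\Phi_{T\to k}$ at $(t,0)$ has range $T_XS+\mathbb R\log_X(A_k)$. Hence every anchor is a vertex of $S$. By Lemma 3.1, so is every point of $\mathcal M$. Lemma 2.2 gives $T_X\mathcal M\subset T_XS$, so $d=D$.

(b) Start from a leaf and apply (a) $D$ times.

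(c) Write $\delta_k^s(X)=\varphi_{A_k\to X}(s)$ for the dilation about $A_k$ with ratio $s$. We have $\delta_k^s\delta_k^{s'}=\delta_k^{ss'}$, so $\delta_k^s$ restricts to a diffeomorphism of $\mathcal M$ when $s\ne0$. With $s_j=1-t_j$, the covariance function of the word in (b) is
$$\Psi(s)=\delta_{k_D}^{s_D}\cdots\delta_{k_1}^{s_1}(A_{k_0}).$$
Choose a point $\sigma$ with nonzero coordinates at which $\Psi$ has rank $D$. The map
$$s\mapsto\delta_{k_1}^{1/\sigma_1}\cdots\delta_{k_D}^{1/\sigma_D}\,\Psi(s)$$
has rank $D$ at $\sigma$ and sends $\sigma$ to $A_{k_0}$. Its image therefore contains a neighborhood of $A_{k_0}$ in $\mathcal M$. The two adjacent dilations about $A_{k_D}$ merge, leaving $2D-1$ dilations, of which the last $D-1$ have fixed ratios.

For any $X\in\mathcal M$, the point $\delta_{k_0}^{\epsilon}(X)$ lies in this neighborhood when $\epsilon>0$ is small. A final dilation about $A_{k_0}$, with ratio $1/\epsilon$, produces $X$. ∎

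No tree with fewer than $D$ parameters has dimension $D$. Thus (b) is optimal, and the size of the tree in (c) is optimal within a factor of two.

## 4. Dimension of the families, generic anchors

Theorem 3.2 chooses the tree to suit the anchors. For generic anchors, every reduced tree has the largest dimension that its parameter count allows.

**Theorem 4.1 (Dimension formula).** *Fix $n\ge2$ and $m$. There is a nonzero real-analytic function $Q$ on $\mathbf S_+(n)^m$ such that, whenever $Q(A_1,\dots,A_m)\neq0$, every reduced tree $T$ with $p$ parameters satisfies*
$$\dim\mathcal F_T=\min\{p,N\}.$$

We call such anchors *generic*. They form an open set of full measure that does not depend on the tree. Together with Lemma 2.5(a), the theorem gives the dimension of every tree family over generic anchors.

The proof has two parts. A perturbation of collinear anchors accounts for the $r$ off-diagonal directions. The Ax–Schanuel theorem then supplies the $n$ diagonal ones.

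### 4.1. Local analysis near collinear anchors

Fix a reduced tree with $p\ge1$. Choose real numbers $u_k$ for the labels and $u_v$ for the internal nodes, jointly linearly independent over $\mathbb Q$. A leaf inherits the number of its label. Siblings have different numbers by (R1), so we can define
$$t^0_v=\frac{u_v-u_{v^-}}{u_{v^+}-u_{v^-}}\notin\{0,1\}.\tag{4.1}$$
Let $H=\operatorname{diag}(h_1,\dots,h_n)$, where the $r$ differences $\alpha_{ij}=h_i-h_j$, $i<j$, are positive and distinct. The *collinear configuration* is $t=t^0$, $A_k=e^{u_kH}$. There $Z_v=e^{u_vH}$ at every node.

At this configuration each matrix $\Gamma_v=Z_{v^-}^{-1}Z_{v^+}$ has simple eigenvalues. Choose a neighborhood $\mathcal U$, a product of a ball of parameters and a ball of anchors, on which they stay simple. On $\mathcal U$ we have analytic spectral decompositions
$$\Gamma_v=\sum_{i=1}^n\lambda_{v,i}P_{v,i},\qquad \ell_{v,i}=\log\lambda_{v,i},$$
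numbered so that $P_{v,i}$ is the matrix unit $E_{ii}$ at the collinear configuration.

Let $\Pi_v:\mathbf S(n)\to\mathbf S(n)$ be the derivative of $Z_o$ with respect to $Z_v$, when the subtree at $v$ is replaced by a free input. Since $\partial Z_v/\partial t_v=Z_v\log\Gamma_v$, the columns of the Jacobian are
$$J_v=\frac{\partial\Phi_T}{\partial t_v}=\sum_{i=1}^n\ell_{v,i}B_{v,i},\qquad B_{v,i}=\Pi_v(Z_vP_{v,i}).\tag{4.2}$$

The next two propositions are proved in Appendix A.

**Proposition 4.2 (Independence of the columns).** *For a suitable $H$, there is a point of $\mathcal U$ at which:*

(i) *any set of at most $r+1$ columns is linearly independent;*

(ii) *for every internal node $v$, any $r+1$ columns together with $B_{v,1},\dots,B_{v,n}$ have rank $N$.*

Fix this $H$. Let $\mathbb F$ be the field of complex meromorphic germs in $t$ at $t^0$. For fixed anchors, we regard $J_v$ and $B_{v,i}$ as vectors in $\mathbb F^N$.

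**Proposition 4.3 (Dependent columns at upper nodes).** *For almost all anchors in the ball defining $\mathcal U$, statements* (i) *and* (ii) *hold over $\mathbb F$, and so does the following:*

(iii) *if $v$ is an upper node and $J_v$ lies in the span of the other columns, then so do all of $B_{v,1},\dots,B_{v,n}$.*

### 4.2. Proof of the dimension formula

*Proof of Theorem 4.1.* Fix a reduced tree, and take anchors as in Proposition 4.3. Suppose that the rank $\rho$ of the columns over $\mathbb F$ is less than $\min\{p,N\}$. Then the columns are dependent, so $p\ge r+2$ by (i).

If the column of an upper node $v$ lay in the span of the others, that span would contain at least $r+1$ columns and, by (iii), every $B_{v,i}$. By (ii) we would have $\rho=N$. Hence linear relations among the columns involve cherries only.

There is such a relation, so by (i) there are at least $r+2$ cherries, and their columns have rank at least $r+1$. A tree with $\gamma$ cherries has $p+1\ge2\gamma$ leaves, and therefore at least $\gamma-1$ upper nodes. So there are at least $r+1$ upper nodes, each of which adds one to the rank. It follows that
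$$\rho\ge2r+2>r+n=N,$$
a contradiction.

Thus some minor of size $\min\{p,N\}$ is nonzero for these anchors at some real $t$. With $t$ held fixed, this minor is a nonzero analytic function $Q_T$ on the connected manifold $\mathbf S_+(n)^m$. Let $Q$ be the product of the $Q_T$ over the finitely many reduced trees with $1\le p\le2N-1$.

In a larger reduced tree, take a minimal subtree with at least $N$ internal nodes. It is reduced and has at most $2N-1$ internal nodes. When $Q\ne0$, its family has dimension $N$, and so does the family of the whole tree. ∎

**Corollary 4.4 (Local identifiability).** *For generic anchors, the Fisher information of the centered Gaussian model with covariance $\Phi_T(t)$ is nonsingular for almost every $t$ if $T$ is reduced and $p\le N$. Otherwise it is singular for every $t$.*

*Proof.* The information matrix has entries $\frac12\operatorname{tr}(\Phi_T^{-1}J_v\Phi_T^{-1}J_w)$, so its rank is that of the Jacobian. Apply Theorem 4.1 and Lemma 2.5(a). ∎

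## 5. Case study: three anchors

Two anchors never produce more than a geodesic. For three anchors not on a geodesic, the family $1\to2\to3$ of [13] has dimension two. By Theorem 3.2, reuse can raise this dimension unless the anchors lie on a totally geodesic surface, as they do when they commute. Generic triples are at the opposite extreme.

**Corollary 5.1 (Three anchors represent every covariance).** *For three generic anchors, the cyclic word $1\to2\to3\to1\to2\to\cdots$ with $p$ parameters has a family of dimension $\min\{p,N\}$. The palindrome formed from its first $N+1$ letters has $n(n+1)$ parameters, and its family is all of $\mathbf S_+(n)$.*

*Proof.* The cyclic word is reduced. Theorem 4.1 gives its dimension and shows that $D=N$. By Lemma 2.2 the span is the whole cone, and Theorem 3.2(c) applies. ∎

Balanced trees describe the usual construction of the convex hull. Let $K_0$ be the set of anchors, and let $K_{j+1}$ be the union of all geodesic segments with endpoints in $K_j$.

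**Corollary 5.2 (Stages of the convex hull).** *For $m\ge3$ generic anchors, $K_j$ has Hausdorff dimension $\min\{2^j-1,N\}$. It has interior points if and only if $j\ge\log_2(N+1)$.*

*Proof.* The set $K_j$ is the union of the sets $\Phi_T([0,1]^p)$ over the finitely many labelings of the balanced tree with $2^j$ leaves. Here $p=2^j-1$, which gives the upper bound.

Label the leaves $1,2,3,1,2,3,\dots$ from left to right. Every cherry then has two labels and every upper node has three. No upper node has a leaf as a child, so (R2) holds. By Theorem 4.1, $\Phi_T$ has rank $\min\{p,N\}$ at almost every point of $(0,1)^p$. Both assertions follow. ∎

For $n=20$, the matrix size used in [13], the stages $K_1,\dots,K_8$ of a generic triple have dimensions $1,3,7,15,31,63,127,210$. A word with $420$ parameters represents every positive-definite matrix of that size.

**Remark 5.3 (Full dimension does not imply covering).** The word $3\to1\to2\to1\to2\to\cdots$ is reduced, so for generic anchors it has dimension $N$ once $p\ge N$. Nevertheless it never covers the cone. After a congruence, $A_1$ and $A_2$ are diagonal and $A_3$ is not. Dilations about $A_1$ or $A_2$ with nonzero ratio preserve the nondiagonal matrices. A zero ratio moves the point to the geodesic through $A_1$ and $A_2$, where it stays. Hence the family contains no diagonal matrix off that geodesic.

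## 6. Conclusions

For arbitrary anchors, reuse reaches exactly their geodesic span, and a number of parameters linear in its dimension is enough. For generic anchors, each parameter of a reduced tree adds a dimension until the ambient dimension is reached. Three generic anchors therefore support nested models of every dimension from $1$ to $N$.

We have not determined the least number of parameters that covers the span, which lies between $D$ and $2D$. Corollary 4.4 is local, and it does not say whether distant parameter values can give the same matrix when $p<N$. Finally, the exceptional set in Theorem 4.1 is not described explicitly, although for a given reduced tree and given anchors one nonzero Jacobian minor certifies the formula.

## Appendix A. Technical results

Throughout, the tree is reduced. We begin with a planar version of the construction. Take independent variables $x_k$ for the labels and $x_v$ for the internal nodes. To a leaf $w$ with label $k$ assign the point $(x_w,y_w)=(x_k,x_k^2)$. To an internal node $v$ assign the point $(x_v,y_v)$ on the line through the points of its children:
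$$y_v=a_vx_v+b_v,\qquad a_v=\frac{y_{v^+}-y_{v^-}}{x_{v^+}-x_{v^-}},\qquad b_v=y_{v^-}-a_vx_{v^-}.$$
These are rational functions, and $a_v,b_v$ do not involve $x_v$. For $\kappa\in\mathbb R^p$ put $\mathcal D_\kappa=\sum_v\kappa_vx_v\,\partial/\partial x_v$, summed over the internal nodes.

**Lemma A.1 (Rigidity of the planar construction).** *If $\kappa_o=0$ and $\mathcal D_\kappa y_o=0$, then $\kappa=0$.*

*Proof.* Let $c$ be an internal node with sibling $c'$. We claim that the points of $c^-,c^+,c'$ are not identically collinear. The substitution $x_v=(1-s_v)x_{v^-}+s_vx_{v^+}$ is a birational change of variables, after which all points are polynomial in $s$ and the $x_k$. By Lemma 2.5(b), a suitable $s\in\{0,1\}^p$ turns the three points into three distinct points of a parabola. This proves the claim, that is,
$$a_cx_{c'}+b_c-y_{c'}\ne0.\tag{A.1}$$

Suppose that $\kappa_v=0$ and $\mathcal D_\kappa y_v=0$ at an internal node $v$. Comparing coefficients of $x_v$ gives $\mathcal D_\kappa a_v=\mathcal D_\kappa b_v=0$. Let $c$ be an internal child of $v$. Since $y_c=a_vx_c+b_v$,
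$$\mathcal D_\kappa y_c=\kappa_cx_ca_v=\kappa_cx_c\,\frac{a_cx_c+b_c-y_{c'}}{x_c-x_{c'}}.$$
The left side is a polynomial in $x_c$, because $y_c=a_cx_c+b_c$. By (A.1), the right side has a pole at $x_c=x_{c'}$ unless $\kappa_c=0$. Hence $\kappa_c=0$ and $\mathcal D_\kappa y_c=0$. Descending from the root proves the lemma. ∎

**Lemma A.2 (Generalized Vandermonde determinants).** *Let $f_1,\dots,f_d$ be linearly independent real meromorphic germs at $0$, and let $\alpha_1,\dots,\alpha_d$ be distinct positive numbers. Then $\det(f_j(s\alpha_i))\ne0$ for all small $s>0$.*

*Proof.* After a change of basis, $f_j(\alpha)=\alpha^{e_j}(1+O(\alpha))$ with distinct integers $e_j$. The determinant is then $s^{\sum e_j}(\det(\alpha_i^{e_j})+O(s))$. By Descartes' rule, a nonzero combination of $d$ monomials has fewer than $d$ positive zeros. So $\det(\alpha_i^{e_j})\ne0$. ∎

*Proof of Proposition 4.2.* Perturb the collinear anchors to $A_k=e^{u_kH}+\epsilon W_k$, where $W_k$ is symmetric with zero diagonal and
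$$(W_k)_{ij}=e^{u_k(h_j+2\alpha_{ij})},\qquad i<j.$$
With the $u_k$ fixed, formula (4.1) makes $(u_v)$ a system of local coordinates on the parameter space. In these coordinates we have analytic expansions $Z_v=e^{u_vH}+\epsilon\dot Z_v+O(\epsilon^2)$.

If $Z=\varphi_{X\to Y}(t)$, then $ZX^{-1}Y=YX^{-1}Z$. Expand this identity to first order about diagonal matrices $X,Y,Z$. Its $(i,j)$ entry, multiplied by $X_{ii}X_{jj}$, reads
$$\det\begin{pmatrix}X_{ii}&X_{jj}&\dot X_{ij}\\Y_{ii}&Y_{jj}&\dot Y_{ij}\\Z_{ii}&Z_{jj}&\dot Z_{ij}\end{pmatrix}=0.$$
Thus, for $i<j$, the points $\bigl(e^{\alpha_{ij}u_w},\,e^{-h_ju_w}(\dot Z_w)_{ij}\bigr)$ with $w=v^-,v^+,v$ are collinear. At the leaves these points lie on the parabola $y=x^2$. Therefore
$$(\dot Z_o)_{ij}=e^{h_ju_o}\,y_o(e^{\alpha_{ij}u}),$$
where $e^{\alpha u}$ denotes the substitution $x_k=e^{\alpha u_k}$, $x_v=e^{\alpha u_v}$.

Let $\partial_\kappa=\sum_v\kappa_v\,\partial/\partial u_v$, evaluated at the numbers chosen in Section 4.1. If $\kappa_o=0$, then $\epsilon^{-1}\partial_\kappa Z_o\to\partial_\kappa\dot Z_o$ as $\epsilon\to0$, and
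$$(\partial_\kappa\dot Z_o)_{ij}=\alpha_{ij}e^{h_ju_o}f_\kappa(\alpha_{ij}),\qquad f_\kappa(\alpha)=(\mathcal D_\kappa y_o)(e^{\alpha u}).\tag{A.2}$$
The numbers $u_k,u_v$ are independent over $\mathbb Q$, so the functions $e^{\alpha u_k},e^{\alpha u_v}$ of $\alpha$ are algebraically independent. Hence $f_\kappa$ is meromorphic, and by Lemma A.1 the linear map $\kappa\mapsto f_\kappa$ is injective on $\{\kappa_o=0\}$. This map does not depend on $H$.

Let $\omega_v$ be the product of the weights, $t_w^0$ or $1-t_w^0$, on the path from $v$ to the root. It is nonzero by (4.1). At the collinear configuration,
$$B_{v,i}=\omega_ve^{u_oH}E_{ii},\qquad \frac{\partial u_o}{\partial t_v}=\omega_v(u_{v^+}-u_{v^-})\ne0.\tag{A.3}$$

Now let $\mathcal I$ be a set of $d+1\le r+1$ internal nodes. Varying only the $t_v$ with $v\in\mathcal I$ gives a $(d+1)$-dimensional space of directions $\kappa$, independent of $H$. By (A.3), it has a basis $\kappa^0,\dots,\kappa^d$ with $\kappa^0_o=1$ and $\kappa^1_o=\dots=\kappa^d_o=0$. The columns indexed by $\mathcal I$ have the same span as
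$$\partial_{\kappa^0}Z_o,\quad\epsilon^{-1}\partial_{\kappa^1}Z_o,\quad\dots,\quad\epsilon^{-1}\partial_{\kappa^d}Z_o.$$
As $\epsilon\to0$, the first of these tends to the nonzero diagonal matrix $He^{u_oH}$. The others have limits whose off-diagonal parts are given by (A.2). By Lemma A.2, these $d$ off-diagonal parts are linearly independent once $H$ is replaced by $sH$ with $s>0$ small. One value of $s$ serves for all of the finitely many sets $\mathcal I$.

The $d+1$ limits are therefore independent. When $d=r$, they span $\mathbf S(n)$ together with the diagonal matrices $B_{v,i}$ of (A.3). Both properties persist for small $\epsilon\ne0$, which proves (i) and (ii). ∎

Write $\ell_v=(\ell_{v,1},\dots,\ell_{v,n})$ and $\mathbf 1=(1,\dots,1)$.

**Lemma A.3 (Absence of rational relations).** *For almost all anchors in the ball defining $\mathcal U$, the following are nonzero elements of $\mathbb F$:*

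(a) *$\langle q,\ell_v\rangle$, for every internal node $v$ and every nonzero $q\in\mathbb Q^n$;*

(b) *$\partial^2\langle q,\ell_v\rangle/\partial t_c^2$, for every upper node $v$, internal child $c$ of $v$, and $q\in\mathbb Q^n\setminus\mathbb Q\mathbf 1$.*

*Proof.* A nonzero analytic function on $\mathcal U$ vanishes identically in $t$ only for a null set of anchors. There are countably many functions in the statement, so it suffices to show that each is nonzero on $\mathcal U$.

For (a), take $t=t^0$ and $A_k=e^{u_kH'}$, with $H'=\operatorname{diag}(h')$ near $H$. Then $\ell_v=(u_{v^+}-u_{v^-})h'$, and we may choose $h'$ not orthogonal to $q$.

For (b), choose $i,j$ with $q_i\ne q_j$, and suppose that the second derivative vanishes on $\mathcal U$. Restrict to anchors whose only off-diagonal entries are in positions $(i,j)$ and $(j,i)$. The construction then splits into one $2\times2$ block and $n-2$ scalar blocks. The logarithm of the determinant of each block of $Z_c$ is affine in $t_c$. Hence $\ell_{v,i}+\ell_{v,j}$ and the remaining coordinates of $\ell_v$ are affine in $t_c$. Our assumption forces $\theta=(\ell_{v,i}-\ell_{v,j})/2$ to be affine in $t_c$ as well.

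Let $c'$ be the sibling of $c$, and let $X,Y,Z$ be the $2\times2$ blocks at $c^-,c^+,c'$. They do not depend on $t_c$. Rescale each to determinant one and apply a common congruence, so that $X=I$, $Y=\operatorname{diag}(e^\beta,e^{-\beta})$, and $\det Z=1$. These operations leave $\cosh\theta$ unchanged, so
$$e^\theta+e^{-\theta}=\operatorname{tr}(Z^{-1}Y^{t_c})=Z_{22}e^{\beta t_c}+Z_{11}e^{-\beta t_c}.$$
If $\beta\neq0$, linear independence of exponentials gives $Z_{11}Z_{22}=1$, so $Z$ is diagonal. If $\beta=0$, then $X=Y$. In either case the three original blocks are linearly dependent in the three-dimensional space $\mathbf S(2)$.

The determinant of these three vectors is analytic on the connected manifold $\mathbb R^p\times\mathbf S_+(2)^m$. It vanishes on an open set, and hence everywhere. But by Lemma 2.5(b), some $t\in\{0,1\}^p$ makes the three blocks equal to anchors with distinct labels, and these can be chosen linearly independent. This is a contradiction. ∎

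*Proof of Proposition 4.3.* By Proposition 4.2, statements (i) and (ii) are witnessed by finitely many minors that are nonzero on $\mathcal U$. They therefore hold over $\mathbb F$ for almost all anchors. Fix such anchors for which Lemma A.3 also holds. We prove (iii) in three steps.

*Step 1: linear independence.* Let $p_+$ be the number of upper nodes. Consider the $np+(n-1)p_+$ germs
$$t_v\ell_{v,i}\quad(v\text{ internal},\ i\le n),\qquad\qquad\ell_{v,i}\quad(v\text{ upper},\ i<n).\tag{A.4}$$
Suppose that a nontrivial rational combination of them is constant. Write it as
$$\sum_v\bigl(t_v\langle q_v,\ell_v\rangle+\langle q'_v,\ell_v\rangle\bigr),$$
where $q'_v$ has last coordinate zero, and $q'_v=0$ at cherries. Choose $v$ nearest the root with $(q_v,q_v')\ne0$.

Each $\ell_w$ depends only on parameters strictly below $w$. Differentiating in $t_v$ thus gives $\langle q_v,\ell_v\rangle=0$, so $q_v=0$ by Lemma A.3(a). Consequently $v$ is an upper node and $q'_v\notin\mathbb Q\mathbf 1$. Let $c$ be an internal child of $v$. The only terms involving $t_c$ are $t_c\langle q_c,\ell_c\rangle$ and $\langle q'_v,\ell_v\rangle$. Differentiating twice in $t_c$ contradicts Lemma A.3(b).

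*Step 2: algebraic independence.* The Jacobian of the germs (A.4) has rank $p$, since that of $(t_v\ell_{v,1})_v$ is triangular with nonzero diagonal. By Step 1 and Theorem 2.7, these germs and their exponentials generate a field of transcendence degree at least
$$np+(n-1)p_++p.\tag{A.5}$$

Put $\mu_{v,i}=e^{t_v\ell_{v,i}}$. Let $\mathbb E$ be the field of elements of $\mathbb F$ that are algebraic over the field generated by $\mathbb C$, all $t_v$, and all $\mu_{v,i}$. Its transcendence degree is at most $np+p$.

We check from the leaves upward that all $Z_v$, $\lambda_{v,i}$, and $P_{v,i}$ are defined over $\mathbb E$. If the children of $v$ have this property, then the eigenvalues and spectral projectors of $\Gamma_v$ are defined over $\mathbb E$. So is
$$Z_v=Z_{v^-}\sum_i\mu_{v,i}P_{v,i}.$$
At a cherry, $\ell_v$ is constant. At every internal node,
$$\tau_v:=\sum_i\ell_{v,i}=\log\det Z_{v^+}-\log\det Z_{v^-}$$
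is a polynomial in $t$, because $\log\det$ is affine along geodesics.

Hence the germs (A.4) and their exponentials all lie in the field obtained from $\mathbb E$ by adjoining the $(n-1)p_+$ elements $\ell_{v,i}$ with $v$ upper and $i<n$. Comparison with (A.5) shows that these elements are algebraically independent over $\mathbb E$.

*Step 3: separating the coefficients.* The derivative of $\Gamma\mapsto\Gamma^{t_v}$ at $\Gamma_v$ is
$$\Delta\mapsto\sum_{i\ne j}\frac{\mu_{v,i}-\mu_{v,j}}{\lambda_{v,i}-\lambda_{v,j}}P_{v,i}\Delta P_{v,j}+\sum_i\frac{t_v\mu_{v,i}}{\lambda_{v,i}}P_{v,i}\Delta P_{v,i},$$
which is defined over $\mathbb E$. By the chain rule, so are all $\Pi_v$ and all $B_{v,i}$.

Fix an upper node $v$. Let $\mathbb E'$ be generated over $\mathbb E$ by the $\ell_{w,i}$ with $w\ne v$. By Step 2, the elements $\ell_{v,1},\dots,\ell_{v,n-1}$ are algebraically independent over $\mathbb E'$. By (4.2), the columns $J_w$ with $w\ne v$ are defined over $\mathbb E'$. Their span is therefore the common kernel of linear forms with coefficients in $\mathbb E'$.

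If $J_v$ lies in this span, then each such form $\nu$ satisfies
$$0=\nu(J_v)=\tau_v\,\nu(B_{v,n})+\sum_{i<n}\ell_{v,i}\,\nu(B_{v,i}-B_{v,n}).$$
The first term and the coefficients of the $\ell_{v,i}$ lie in $\mathbb E'$, so they all vanish. Since $\tau_v\ne0$ by Lemma A.3(a), we obtain $\nu(B_{v,i})=0$ for every $i$. This proves (iii). ∎

## References

[1] B. Ådlandsvik, *Joins and higher secant varieties*, Math. Scand., 61 (1987), pp. 213–222.

[2] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom., 4 (1995), pp. 201–222.

[3] T. Ando, C.-K. Li, and R. Mathias, *Geometric means*, Linear Algebra Appl., 385 (2004), pp. 305–334.

[4] J. Ax, *On Schanuel's conjectures*, Ann. of Math. (2), 93 (1971), pp. 252–268.

[5] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[6] J. Cheeger and D. Gromoll, *On the structure of complete manifolds of nonnegative curvature*, Ann. of Math. (2), 96 (1972), pp. 413–443.

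[7] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[8] J. Holbrook, *No dice: a deterministic approach to the Cartan centroid*, J. Ramanujan Math. Soc., 27 (2012), pp. 509–521.

[9] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43–52.

[10] B. Lin, B. Sturmfels, X. Tang, and R. Yoshida, *Convexity in tree spaces*, SIAM J. Discrete Math., 31 (2017); arXiv:1510.08797.

[11] A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, arXiv:2103.15189.

[12] G. D. Mostow, *Some new decomposition theorems for semi-simple groups*, Mem. Amer. Math. Soc., 14 (1955), pp. 31–54.

[13] A. Musolas, S. T. Smith, and Y. Marzouk, *Geodesically parameterized covariance estimation*, arXiv:2001.01805.

[14] X. Pennec, *Barycentric subspace analysis on manifolds*, Ann. Statist., 46 (2018); arXiv:1607.02833.

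[15] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9 (1996), pp. 1051–1094.
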